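\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title[Sharp regularity for impulsive commutative systems]{Sharp regularity for commutative systems with ordinary and impulsive controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study limit solutions of control systems that are affine in the derivative of an integrable input $u$ with values in a compact set, and whose locally Lipschitz drift depends on a second, ordinary control. We assume that the dynamics grow at most linearly, that the vector fields multiplying $\dot u$ commute, and that classical trajectories obey an a priori bound, which is automatic when these fields are globally Lipschitz. Limit solutions are shown to exist for every input when the fields are only locally Lipschitz. We then determine exactly which pairs, formed by a concave modulus of continuity for the derivatives of the fields and a concave $L^p$ modulus for $u$, guarantee uniqueness, and which guarantee Lipschitz dependence on the data. For $\cC^{1,\beta}$ fields and $\gamma$-H\"older inputs, with $0<\beta,\gamma<1$, the uniqueness condition is $\beta+\gamma\ge1$. For arbitrary integrable inputs it is Osgood's condition on the derivatives of the fields. In particular $\cC^1$ regularity, under which uniqueness had been stated, is not sufficient.
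\end{abstract}

\maketitle

\section{Introduction}

Consider the Cauchy problem
\begin{align}
\label{E}\tag{E}&\dot x=f(t,x,u,v)+\sum_{\alpha=1}^m g_\alpha(x)\dot u_\alpha,\quad\text{on }[a,b],\\
\label{IC}\tag{IC}&x(a)=\bar x,
\end{align}
where the controls $u$ and $v$ range over compact sets. It is an ordinary differential equation as long as $u$ is absolutely continuous. For rougher inputs, Aronna and Rampazzo \cite{AR14} define \emph{limit solutions} by approximating $u$ in $L^1$ and at one instant at a time. We ask how much regularity is needed for these solutions to exist and be unique, in the situation where:
\begin{itemize}
\item[(i)] the fields $g_\alpha$ have commuting flows, but need not be differentiable;
\item[(ii)] $u$ is an everywhere defined integrable map, possibly discontinuous and of unbounded variation.
\end{itemize}

Inputs of bounded variation can be handled without commutativity by graph completions (see \cite{BR88}, \cite{AR15}), and Motta and Sartori \cite{MSa} allowed the variation to blow up at the final time. For commuting fields and general inputs, the standard tool is a change of coordinates that makes the $g_\alpha$ constant. It goes back to Doss \cite{Doss} and Sussmann \cite{Sus} for continuous inputs, and was used for measurable ones in \cite{BR91}, \cite{Sar}, \cite{Dyk}. By this method, the main theorem of \cite{AR14} (Theorem 2.1 there, restated as Theorem 3.1 in \cite{AR15}) asserts existence and uniqueness for all integrable inputs, when the $g_\alpha$ are $\cC^1$ and grow at most linearly. Nondifferentiable fields are listed among the open issues in \cite[Section 6]{AR15}. The commutation of their flows has been studied in \cite{RS}, \cite{RST}, \cite{CT}, but those works do not concern the interaction of a drift with a rough input.

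The proof in \cite{AR14} uses that the transformed drift is locally Lipschitz and that its trajectories are bounded a priori. Both facts hold if the $g_\alpha$ are globally Lipschitz and of class $\cC^{1,1}$, as in \cite{Sus}. However, the transformed drift involves the derivatives of the flows, and neither fact follows from the stated hypotheses. We shall see that both conclusions of that theorem can indeed fail.

For $\gamma$-H\"older inputs one can also use the theory of Lyons \cite{Lyons}, which does not exploit commutativity. Davie \cite{Davie} showed that the threshold for uniqueness in that theory is $\cC^{1/\gamma}$, in particular for $1/2<\gamma<1$. Thus, as far as we know, uniqueness for $\cC^{1,\beta}$ commuting fields and all $\gamma$-H\"older inputs was available only when $\beta\ge\min\{1,1/\gamma-1\}$.

Under Hypotheses H, CC and B below, we prove existence for locally Lipschitz fields and all inputs. We then give a necessary and sufficient condition, on a modulus of continuity $\omega$ of the $Dg_\alpha$ and an $L^p$ modulus $\sigma$ of $u$, for uniqueness to hold throughout the corresponding classes. It covers all concave moduli and all $p\in[1,\infty]$. In the H\"older case it reads $\beta\ge1-\gamma$, which is strictly weaker than the previous requirement for every $0<\gamma<1$. At one end of the scale, uniqueness for all integrable inputs holds exactly when $\omega$ satisfies Osgood's condition \cite{Osg}. At the other end, Lipschitz fields suffice for some classes of inputs of unbounded variation. We also characterize the pairs $(\omega,\sigma)$ for which the Lipschitz estimate of \cite[Theorem 2.3]{AR14} is valid.

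Besides the change of coordinates, several ingredients are classical. The relation $\beta+\gamma=1$ is the borderline of Young's integral \cite{Young}. Lacunary scales adapted to a concave function come from approximation and interpolation theory \cite{Osk}, \cite{Jan}. Bounding from below the time that two solutions need to multiply their distance is an Osgood-type argument, used in this form in \cite[Theorem 3.6]{Davie}. Counterexamples based on increasingly fast oscillations appear in \cite[Section 5]{Davie}, and a sharp Osgood criterion on the modulus of an input was found by Gassiat \cite{Gas} for a reflected equation.

Section \ref{SecLimit} contains the statements, and Section \ref{SecProofs} the proofs.

\medskip
\noindent\textbf{Notation and assumptions.}
We write $g=(g_1,\dots,g_m)$ and $g(x)w=\sum_\alpha g_\alpha(x)w_\alpha$. The flow of $g_\alpha$ is $\exp(tg_\alpha)$. As in \cite{AR14}, $\cL^1$ stands for everywhere defined integrable maps, $L^1$ for their equivalence classes, and $AC$ for absolutely continuous maps. Matrices carry the operator norm.

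\medskip
\noindent\textbf{Hypothesis H:}
\begin{itemize}
\item[(i)] $U\subset\R^m$ is compact, and $AC([a,b];U)$ is dense in $L^1([a,b];U)$.
\item[(ii)] $V\subset\R^l$ is compact.
\item[(iii)] $f:[a,b]\times\R^n\times\R^m\times V\to\R^n$ is measurable in $t$, continuous in $(x,u,v)$, and locally Lipschitz in $(x,u)$ uniformly in $(t,v)$.
\item[(iv)] Each $g_\alpha:\R^n\to\R^n$ is locally Lipschitz.
\item[(v)] $|f(t,x,u,v)|+|g(x)|\le A(1+|(x,u)|)$ for some constant $A$.
\end{itemize}
These conditions are implied by Hypothesis H of \cite{AR14}. They make the fields $g_\alpha$ complete, and for $u\in AC([a,b];U)$ they give a unique Carath\'eodory solution $x[\bar x,u,v]$ of \eqref{E}-\eqref{IC}.

\medskip
\noindent\textbf{Hypothesis CC:} the flows of $g_1,\dots,g_m$ commute with each other.

\medskip
\noindent\textbf{Hypothesis B:} for every $R>0$, the maps $x[\bar x,u,v]$ with $|\bar x|\le R$, $u\in AC([a,b];U)$ and $v\in L^1([a,b];V)$ are uniformly bounded.

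\medskip
Under H and CC we set
\[
\Phi_w:=\exp(w_1g_1)\circ\dots\circ\exp(w_mg_m),\qquad w\in\R^m,
\]
so that $\Phi_{w+w'}=\Phi_w\circ\Phi_{w'}$ and $\partial_{w_\alpha}\Phi_w(x)=g_\alpha(\Phi_w(x))$.

\begin{remark}\label{RemB}
Hypothesis CC is void for $m=1$. In general it is equivalent to the vanishing almost everywhere of the brackets $[g_\alpha,g_{\alpha'}]$, see \cite{RS}; we shall not use this fact. Hypothesis B follows from H and CC when the $g_\alpha$ are globally Lipschitz, as shown in the proof of Lemma \ref{Change}. It cannot be omitted, even for smooth bounded fields (Example \ref{ExB}).
\end{remark}

\section{Limit solutions}\label{SecLimit}

\begin{definition}[Limit solution]\label{Def}
Let $\bar x\in\R^n$, $u\in\cL^1([a,b];U)$ and $v\in L^1([a,b];V)$. A map $x\in\cL^1([a,b];\R^n)$ is a \emph{limit solution} of \eqref{E}-\eqref{IC} if for each $\tau\in[a,b]$ there are inputs $u_k^\tau\in AC([a,b];U)$ such that, with $x_k^\tau:=x[\bar x,u_k^\tau,v]$,
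\[
|u_k^\tau(a)-u(a)|+|(x_k^\tau,u_k^\tau)(\tau)-(x,u)(\tau)|+\|(x_k^\tau,u_k^\tau)-(x,u)\|_1\to0 .
\]
\end{definition}

\begin{remark}
The first term is not displayed in \cite[Definition 2.1]{AR14}, but it is used in the proofs there, and \cite{MSb} requires it to vanish. Without it even $\dot x=\dot u$ would have many solutions. Every Carath\'eodory solution is a limit solution.
\end{remark}

\begin{theorem}[Existence and representation]\label{Existence}
Assume H, CC and B, and let $\bar x\in\R^n$, $u\in\cL^1([a,b];U)$, $v\in L^1([a,b];V)$.
\begin{itemize}
\item[(i)] There exists a limit solution. Moreover, let $u_k\in AC([a,b];U)$ satisfy $|u_k(a)-u(a)|+\|u_k-u\|_1\to0$. Then a subsequence of $x[\bar x,u_k,v]$ converges to a limit solution, in $L^1$ and at every $t$ such that $u_k(t)\to u(t)$.
\item[(ii)] Every limit solution has the form $x(t)=\Phi_{u(t)}(\xi(t))$ for all $t\in[a,b]$, with $\xi$ Lipschitz continuous and $\xi(a)=\Phi_{-u(a)}(\bar x)$. If $g$ is of class $\cC^1$, then
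\begin{equation}\label{reduced}
\dot\xi=D\Phi_{-u}\big(\Phi_u(\xi)\big)\,f\big(t,\Phi_u(\xi),u,v\big)\quad\text{a.e.}
\end{equation}
\end{itemize}
\end{theorem}

To discuss uniqueness we need to measure the regularity of $g$ and of $u$. A \emph{modulus} is a concave nondecreasing function $\omega:\,]0,\infty[\,\to\,]0,1]$ equal to $1$ on $[1,\infty[$, extended by $\omega(0)=0$. Thus $\omega(r)/r$ is nonincreasing. We specify moduli by their values on $]0,1]$. We allow $\omega(0+)>0$, and denote by $\one$ the modulus equal to $1$ for all $r>0$.

If $\omega(0+)=0$, we say that $g$ is of \emph{class $\cC^{1,\omega}$} when it is $\cC^1$ and, on each compact set, $|Dg(x)-Dg(x')|\le C\omega(|x-x'|)$ for some $C$. If $\omega(0+)>0$, class $\cC^{1,\omega}$ simply means locally Lipschitz. For a modulus $\sigma$ and $p\in[1,\infty]$, let $\cN^{\sigma,p}$ be the set of $u\in\cL^1([a,b];U)$ such that
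\[
[u]_{\sigma,p}:=\sup_{0<h<b-a}\frac{\|u(\cdot+h)-u\|_{L^p(a,b-h)}}{\sigma(h)}<\infty .
\]
For $\sigma=\one$ this is the whole of $\cL^1([a,b];U)$. For $\sigma(r)=r$ and $p=1$ it contains all inputs of bounded variation.

Given two moduli $\omega$ and $\sigma$, define
\[
\Lambda(r):=\frac{\omega(r)\sigma(r)}{r}+\int_r^1\omega'(s)\sigma'(s)\dd s,\qquad0<r\le1 .
\]
This function is continuous and nonincreasing, and $\Lambda(1)=1$ (see Lemma \ref{Scales}). We cut $]0,1]$ each time that $\Lambda$ has doubled and $\sigma$ has halved. Precisely, $\rho_0:=1$ and
\[
\rho_{j+1}:=\sup\big\{r\in\,]0,\rho_j]:\ \Lambda(r)\ge2\Lambda(\rho_j)\ \text{ and }\ \sigma(r)\le\sigma(\rho_j)/2\big\},
\]
with $\rho_{j+1}:=0$ if $\rho_j=0$ or if the set is empty. Put
\[
\theta_j:=\int_{\rho_{j+1}}^{\rho_j}\frac{\dd r}{r\Lambda(r)}\in[0,\infty].
\]
Our condition on $(\omega,\sigma,p)$ is
\begin{equation}\label{O}\tag{O}
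(\theta_j)_{j\ge0}\notin\ell^q,\qquad\text{where }\ \frac1p+\frac1q=1 .
\end{equation}
A sequence with an infinite term is not in $\ell^q$. In particular \eqref{O} holds if $\Lambda$ is bounded, because then some $\rho_j$ vanishes and the last nonzero $\theta_j$ is infinite.

\begin{theorem}[Uniqueness]\label{Uniqueness}
Let $\omega,\sigma$ be moduli and let $p\in[1,\infty]$.
\begin{itemize}
\item[(i)] Suppose that \eqref{O} holds. Assume H, CC and B, with $g$ of class $\cC^{1,\omega}$. Then for all $\bar x\in\R^n$, $u\in\cN^{\sigma,p}$ and $v\in L^1([a,b];V)$ there is exactly one limit solution.
\item[(ii)] Suppose that \eqref{O} fails. Then there is a system with $n=2$, $m=1$, $U$ a compact interval, $f$ constant, and $g$ bounded, globally Lipschitz and of class $\cC^{1,\omega}$, which has a continuum of limit solutions for some $\bar x$ and some continuous $u\in\cN^{\sigma,p}$. These solutions are uniform limits of Carath\'eodory solutions whose inputs $u_k$ are Lipschitz, satisfy $u_k(a)=u(a)$, and tend to $u$ uniformly.
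\end{itemize}
\end{theorem}

The system in (ii) satisfies H, CC and B. Let us say that \emph{uniqueness holds} for $(\omega,\sigma,p)$ if the conclusion of (i) is true for every system satisfying H, CC and B with $g$ of class $\cC^{1,\omega}$. The theorem says that this is equivalent to \eqref{O}.

\begin{corollary}\label{Cases}\
\begin{itemize}
\item[(a)] For arbitrary integrable inputs $(\sigma=\one)$, uniqueness holds if and only if $\int_0^1\mathrm{d}r/\omega(r)=\infty$.
\item[(b)] For $p=\infty$, uniqueness holds if and only if
\[
\int_0^1\frac{\dd r}{\omega(r)\sigma(r)+r\int_r^1\omega'\sigma'}=\infty .
\]
For locally Lipschitz fields $(\omega=\one)$ this reads $\int_0^1\mathrm{d}r/\sigma(r)=\infty$.
\item[(c)] For $\omega=\one$ and $\sigma(r)=r\log(e/r)$, uniqueness holds if and only if $p>1$.
\item[(d)] For $\omega(r)=r^\beta$ and $\sigma(r)=r^\gamma$ with $0<\beta,\gamma<1$, uniqueness holds if and only if either $\beta+\gamma>1$, or $\beta+\gamma=1$ and $p>1$.
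\end{itemize}
\end{corollary}

By (a), under Hypothesis B the conclusion of \cite[Theorem 2.1]{AR14} is true for fields with log-Lipschitz derivatives. It is false for $\cC^1$ fields, and even for the class given by $\omega(r)=r^\beta$ with any $\beta<1$.

In the next estimate only one of the two inputs needs any regularity.

\begin{theorem}[Continuous dependence]\label{Dependence}
Let $\omega,\sigma$ be moduli and let $p\in[1,\infty]$.
\begin{itemize}
\item[(i)] Suppose that $\Lambda$ is bounded. Assume H, CC and B, with $g$ of class $\cC^{1,\omega}$. For every $R>0$ there is $M>0$ with the following property. If $x_1,x_2$ are limit solutions for the data $(\bar x_1,u_1,v)$ and $(\bar x_2,u_2,v)$, where $|\bar x_1|,|\bar x_2|\le R$ and $[u_1]_{\sigma,p}\le R$, then for all $\tau\in[a,b]$
\begin{multline*}
|x_1(\tau)-x_2(\tau)|+\|x_1-x_2\|_1\\
\le M\big[|\bar x_1-\bar x_2|+|u_1(a)-u_2(a)|+|u_1(\tau)-u_2(\tau)|+\|u_1-u_2\|_1\big].
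\end{multline*}
\item[(ii)] If $\Lambda$ is unbounded, this conclusion fails for some system with $n,m,U,f,g$ as in Theorem \ref{Uniqueness}(ii), even if one only considers Lipschitz inputs $u_1=u_2$.
\end{itemize}
\end{theorem}

As in Orlicz's theorem on ordinary differential equations \cite{Orl}, stability at regular data implies that nonuniqueness is exceptional.

\begin{corollary}[Generic uniqueness]\label{Generic}
Assume only H, CC and B. There is a dense $G_\delta$ subset of $L^1([a,b];U)$ such that, if the class of $u$ belongs to it, the limit solution is unique for every $\bar x$ and every $v$.
\end{corollary}

\begin{example}\label{ExB}
Without Hypothesis B a limit solution may fail to exist. Take $[a,b]=[0,1]$ and $U=[-1,1]$. For $t<1$ let
\[
\vartheta(t):=(1-t)^{-3},\qquad u(t):=(1-t)\sin\vartheta(t),\qquad\hat z(t):=\int_0^t\dot u\cos\vartheta ,
\]
and let $u(1):=0$. An integration by parts gives $\hat z(t)=\frac34(1-t)^{-2}+O(1)$ on $[0,1[$. Fix a smooth compactly supported function $\chi_0$ with $\chi_0(0)=1$, and set
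\[
G(y,z):=\chi_0\big(z-\hat z(y)\big)\cos\vartheta(y)\ \text{ for }y<1,\qquad G(y,z):=0\ \text{ for }y\ge1 .
\]
Since $\hat z(y)\to\infty$ as $y\uparrow1$, the bounded function $G$ is smooth on $\R^2$. The system with $f=(1,0)$ and $g=(0,G)$ satisfies all the hypotheses of \cite{AR14}, and $\hat x(t):=(t,\hat z(t))$ solves it on $[0,1[$ with $\bar x=(0,0)$.

The right-hand side of \eqref{reduced} is now smooth in $(\xi,u)$. By continuous dependence for that equation, for any sequence as in Definition \ref{Def} the maps $\Phi_{-u_k^\tau}(x_k^\tau)$ tend to $\Phi_{-u}(\hat x)$ locally uniformly on $[0,1[$. A limit solution would therefore agree with $\hat x$ on $[0,1[$. This is impossible, because $\hat x$ is not integrable.
\end{example}

\section{Proofs of the results of Section \ref{SecLimit}}\label{SecProofs}

Until we come to the counterexamples, we assume H, CC and B and take $[a,b]=[0,1]$. This is not restrictive, since an affine change of time alters $[u]_{\sigma,p}$ by a bounded factor. We fix $R>0$ and consider initial states with $|\bar x|\le R$. Let $W$ be a closed ball, centered at the origin, that contains $U$. The letter $C$ denotes constants depending only on the system and on $\omega,\sigma,p,R$.

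The identity $\Phi_w(x)=x+\int_0^1g(\Phi_{\lambda w}(x))w\dd\lambda$ and Gronwall's lemma show that, on bounded sets, $\Phi$ is Lipschitz in $(w,x)$ and
\begin{equation}\label{flow1}
\begin{gathered}
\Phi_w(x)=x+g(x)w+O(|w|^2),\\
|\Phi_w(x)-\Phi_w(x')-(x-x')|\le C|w|\,|x-x'| .
\end{gathered}
\end{equation}
If $g$ is $\cC^1$, set $J(w,x):=D\Phi_w(x)$. Then $J(0,x)=\mathrm{Id}$ and $\partial_{w_\alpha}J=Dg_\alpha(\Phi_w(x))J$. If $g$ is of class $\cC^{1,\omega}$ with $\omega(0+)=0$, Gronwall's lemma gives, on bounded sets,
\begin{equation}\label{flow2}
\begin{gathered}
|J(w,x)-J(w,x')|\le C|w|\,\omega(|x-x'|),\\
|\partial_wJ(w,x)-\partial_wJ(w,x')|\le C\omega(|x-x'|).
\end{gathered}
\end{equation}

The usual change of coordinates moves the input to the origin. It will be useful to move it to an arbitrary regular path $w$ instead.

\begin{lemma}\label{Change}
Let $x$ be a limit solution for $(\bar x,u,v)$, and put $\xi(t):=\Phi_{-u(t)}(x(t))$. Then $|\xi|\le C$, $\xi$ is Lipschitz with constant $C$, and $\xi(0)=\Phi_{-u(0)}(\bar x)$. For every $w\in AC([0,1];W)$, the path $y:=\Phi_w(\xi)$ satisfies a.e.
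\begin{equation}\label{change}
\dot y=g(y)\dot w+F,\qquad|F-f(t,x,u,v)|\le C|w-u| .
\end{equation}
If $g$ is $\cC^1$, then $F=J(w-u,x)f(t,x,u,v)$.
\end{lemma}

\begin{proof}
First let $u\in AC$ and $x=x[\bar x,u,v]$, so that $y=\Phi_{w-u}(x)$ is absolutely continuous. Fix a time $t$ at which $u,w,x,y$ are differentiable and \eqref{E} holds. Functions written without argument are evaluated at $t$. By \eqref{flow1},
\[
\Phi_{u-u(t+\eps)}(x(t+\eps))=x+\eps f+o(\eps).
\]
Applying $\Phi_{w-u}$ and then $\Phi_{w(t+\eps)-w}$, we get
\[
y(t+\eps)=\Phi_{w-u}(x+\eps f)+\eps g(y)\dot w+o(\eps).
\]
Hence
\begin{equation}\label{direction}
F=\lim_{\eps\to0}\frac{\Phi_{w-u}(x+\eps f)-\Phi_{w-u}(x)}{\eps}.
\end{equation}
Hypothesis B has not been used so far. If $g$ is globally Lipschitz, the maps $\Phi_w$, $w\in W$, have a common global Lipschitz constant. Then \eqref{direction} with $w=0$ gives $|\dot\xi|\le C(1+|\xi|)$, and B follows, as claimed in Remark \ref{RemB}. In general, B, \eqref{flow1} and \eqref{direction} give all the assertions for Carath\'eodory solutions.

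Now let $x$ be a limit solution. By B we have $|x|\le C$. For each $\tau$, the paths $\xi_k^\tau:=\Phi_{-u_k^\tau}(x_k^\tau)$ are equi-Lipschitz and tend to $\xi$ in $L^1$. So they converge uniformly to a Lipschitz representative $\tilde\xi$ of $\xi$, which cannot depend on $\tau$. They also tend to $\xi(\tau)$ at $\tau$, whence $\xi=\tilde\xi$ everywhere. The value of $\xi(0)$ follows from $u_k^\tau(0)\to u(0)$. Finally $\Phi_w(\xi_k^\tau)\to y$ uniformly. We can thus integrate \eqref{change} and the formula for $F$ over any subinterval, pass to the limit, and differentiate again.
\end{proof}

Next we discretize $\Lambda$. Put $P(r):=\omega(r)\sigma(r)/r$. Each of the four functions
\begin{equation}\label{four}
\omega(s),\qquad\sigma(s),\qquad s/\omega(s),\qquad s/\sigma(s)
\end{equation}
is nondecreasing, and at most doubles when $s$ doubles. Let $s_0:=1$. Given $s_k$, let $s_{k+1}$ be the largest integer power of $2$ at which each of these functions is at most half its value at $s_k$. If there is none, the sequence stops. Let $\cS$ be the set of all the $s_k$, and
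\[
\Sigma(r):=P(r)+\sum_{s\in\cS,\ s>r}P(s).
\]

\begin{lemma}\label{Scales}\
\begin{itemize}
\item[(a)] For $0<r\le s\le1$,
\[
1\le\frac{\Lambda(r)}{\Lambda(s)}\le\frac{\sigma(r)/r}{\sigma(s)/s}\le\frac sr .
\]
\item[(b)] For $h>0$ one has $\sum_{s\in\cS,\,s\le h}\omega(s)\le2\omega(h)$ and
\[
\sum_{s\in\cS}\omega(s)\min\{1,h/s\}\le4\omega(h).
\]
The same holds for $\sigma$.
\item[(c)] If $s\in\cS$, $0<r<s$ and $\cS\,\cap\,]r,s[\,=\emptyset$, then
\[
Q(s,r):=\frac{\min\{\omega(s)\sigma(r),\,\omega(r)\sigma(s)\}}{r}\le4\big(P(s)+P(r)\big).
\]
\item[(d)] $\Lambda/9\le\Sigma\le5\Lambda$ on $]0,1]$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $\Lambda$ is locally Lipschitz, and $\Lambda'=-(\omega/r-\omega')(\sigma/r-\sigma')$ a.e. By concavity $0\le\omega'\le\omega/r$ and $0\le\sigma'\le\sigma/r$. Since $\Lambda\ge P$, we obtain $0\le-\Lambda'/\Lambda\le1/r-\sigma'/\sigma$, and it remains to integrate.

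(b) Along the sequence $(s_k)$, the values $\omega(s_k)$ at least halve and the values $\omega(s_k)/s_k$ at least double. Sum separately over $s\le h$ and over $s>h$.

(c) One of the functions \eqref{four}, call it $\phi$, satisfies $\phi(s)\le4\phi(r)$. Indeed, let $d$ be the power of $2$ in $]r,2r]$, so that $d\le s$. If $d=s$, any of the four will do. If $d<s$, then $d$ fails the test defining the successor of $s$, and so $\phi(s)<2\phi(d)\le4\phi(r)$ for some $\phi$. If $\phi$ is one of the first two functions, then $Q(s,r)\le4P(r)$. If it is one of the last two, then $Q(s,r)\le4P(s)$.

(d) On $[r,s]$ we have $\omega'\le\omega(r)/r$ and $\sigma'\le\sigma(r)/r$, so $\int_r^s\omega'\sigma'\le Q(s,r)$. Summing (c) over consecutive points of $\{r\}\cup(\cS\,\cap\,]r,1])$ gives $\Lambda\le9\Sigma$. Conversely, $\omega'$ and $\sigma'$ are both nonincreasing, so Chebyshev's integral inequality yields
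\[
\int_{s_{k+1}}^{s_k}\omega'\sigma'\ge\frac{(\omega(s_k)-\omega(s_{k+1}))(\sigma(s_k)-\sigma(s_{k+1}))}{s_k-s_{k+1}}\ge\frac{P(s_k)}4 .
\]
If $r<1$ and $s_N$ is the smallest element of $\cS$ larger than $r$, it follows that $\sum_{k\le N}P(s_k)\le4\Lambda(s_N)\le4\Lambda(r)$. Hence $\Sigma\le5\Lambda$.
\end{proof}

Let now $x_1,x_2$ be limit solutions for $(\bar x_1,u_1,v)$ and $(\bar x_2,u_2,v)$, where $[u_1]_{\sigma,p}\le R$. Set
\[
\xi_i:=\Phi_{-u_i}(x_i),\qquad\delta:=|\xi_1-\xi_2| .
\]
We regularize $u_1$ by
\[
w_s(t):=\frac1s\int_{(1-s)t}^{(1-s)t+s}u_1,\qquad0<s\le1 .
\]
These paths are Lipschitz with values in $W$, and $w_1$ is constant. The window of integration contains $t$ and lies in $[0,1]$. Minkowski's inequality and differentiation therefore give
\begin{equation}\label{steklov}
\|u_1-w_s\|_p\le2R\sigma(s),\qquad\|\dot w_s\|_p\le R\sigma(s)/s .
\end{equation}
All the positive results will be derived from the following estimate.

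\begin{theorem}\label{Key}
Let $g$ be of class $\cC^{1,\omega}$. There are constants $\eps_0>0$ and $C_0\ge1$, with the same dependence as $C$, and functions $\ell_\rho\ge1$ on $[0,1]$, for $0<\rho\le1$, which are determined by $u_1$ and satisfy $\|\ell_\rho\|_p\le C\Lambda(\rho)$, such that the following holds. If $\rho,r\in\,]0,1]$ and the interval $I=[t',t'']\subset[0,1]$ satisfies
\begin{equation}\label{small}
\int_I\Big(\ell_\rho+\frac{\omega(r)}r|u_1-w_\rho|\Big)\dd t\le\eps_0,
\end{equation}
then
\begin{equation}\label{key}
\max_I\delta\le C_0\Big(\delta(t')+r+\int_I|u_1-u_2|\dd t\Big).
\end{equation}
\end{theorem}

\begin{proof}
The constants $C$ below do not depend on $\eps_0$. It is enough to prove that, for $\eps_0$ small,
\begin{equation}\label{goal}
\max_I\delta\le C\delta(t')+C\eps_0\big(\max_I\delta+r\big)+C\int_I|u_1-u_2| .
\end{equation}

\emph{Step 1: an equation for the difference.} Let $y_i:=\Phi_{w_\rho}(\xi_i)$ and $\eta:=y_1-y_2$. Then $\delta/C\le|\eta|\le C\delta$ and $|x_1-x_2|\le C(\delta+|u_1-u_2|)$. Lemma \ref{Change} gives
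\begin{equation}\label{eta}
\dot\eta=\big(g(y_1)-g(y_2)\big)\dot w_\rho+F_1-F_2 .
\end{equation}
We claim that
\[
|F_1-F_2|\le C\big(\delta+|u_1-w_\rho|\,\omega(\delta+r)+|u_1-u_2|\big).
\]
If $\omega(0+)>0$, this follows from \eqref{change}, because $\omega(\delta+r)\ge\omega(0+)$. If $\omega(0+)=0$, we use the formula for $F_i$ and the chain rule
\[
J(w_\rho-u_2,x_2)=J\big(w_\rho-u_1,\Phi_{u_1}(\xi_2)\big)\,J(u_1-u_2,x_2).
\]
The last factor is $\mathrm{Id}+O(|u_1-u_2|)$. By \eqref{flow2}, the other factor differs from $J(w_\rho-u_1,x_1)$ by at most $C|u_1-w_\rho|\omega(\delta)$. This proves the claim. Since $\omega(\delta+r)\le(\delta+r)\omega(r)/r$, and $\ell_\rho$ will be at least $1$, condition \eqref{small} yields
\begin{equation}\label{error}
\int_I|F_1-F_2|\le C\eps_0\big(\max_I\delta+r\big)+C\int_I|u_1-u_2| .
\end{equation}

If $\omega(0+)>0$, take $\ell_\rho:=1+|\dot w_\rho|$. Then $\|\ell_\rho\|_p\le1+R\sigma(\rho)/\rho\le C\Lambda(\rho)$, and \eqref{goal} follows by integrating \eqref{eta}. From now on we assume $\omega(0+)=0$.

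\emph{Step 2: reduction to a linear system.} On bounded sets, $J$ is uniformly continuous and $J^{-1}$ is bounded. Hence there is $\delta_0>0$ such that every average of $J(w,\cdot)$ over points within distance $\delta_0$ of $\xi_1(t')$ is invertible, with inverse bounded by $C$, for all $w\in W$. If $\delta(t')\ge\delta_0/2$, then \eqref{goal} is trivial, as $\delta\le C$. Otherwise, since $|I|\le\eps_0$ and the $\xi_i$ are Lipschitz, both paths stay within $\delta_0$ of $\xi_1(t')$ on $I$, provided $\eps_0$ is small.

For $w\in W$ and $t\in I$ define
\[
Y_0(w,t):=\int_0^1J\big(w,\lambda\xi_1(t)+(1-\lambda)\xi_2(t)\big)\dd\lambda .
\]
Put $Y_0(w,t):=Y_0(w,t'')$ for $t>t''$, and
\[
Y_s(w,t):=\frac1s\int_t^{t+s}Y_0(w,\tau)\dd\tau,\qquad0<s\le1 .
\]
The matrices $Y_s$, $Y_s^{-1}$ and $\partial_wY_s$ are bounded by $C$ for $0\le s\le1$. By \eqref{flow2}, $Y_0$ and $\partial_wY_0$ have modulus of continuity $C\omega$ in $t$. Consequently $Y_s$ is $\cC^1$ for $s>0$, and
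\begin{align}
\label{Y1}|Y_s-Y_{s'}|+|\partial_wY_s-\partial_wY_{s'}|&\le C\omega(s)&&(0\le s'\le s),\\
\label{Y2}|\partial_tY_s|+|\partial_w\partial_tY_s|&\le C\omega(s)/s&&(s>0).
\end{align}

For $s\in[0,1]$ and $\lambda\in\,]0,1]$, let $X_{s,\lambda}(t,\tau)$ be the transition matrix of the linear system on $I$ with coefficient
\[
K_{s,\lambda}(t):=\sum_{\alpha=1}^m\dot w_{\lambda,\alpha}(t)\,\big((\partial_{w_\alpha}Y_s)Y_s^{-1}\big)(w_\lambda(t),t).
\]
We have $\Phi_w(\xi_1)-\Phi_w(\xi_2)=Y_0(w,t)(\xi_1-\xi_2)$ for all $w$. Differentiating this identity in $w$, we see that \eqref{eta} reads
\[
\dot\eta=K_{0,\rho}\,\eta+F_1-F_2 .
\]
By variation of constants and \eqref{error}, estimate \eqref{goal} will follow once we show that $|X_{0,\rho}(t,\tau)|\le C$ for $\tau\le t$ in $I$.

\emph{Step 3: changing one scale at a time.} Set
\begin{gather*}
Z_{s,\lambda}(t,\tau):=Y_s(w_\lambda(t),t)^{-1}X_{s,\lambda}(t,\tau)\,Y_s(w_\lambda(\tau),\tau),\\
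N(s,\lambda):=\max_{t'\le\tau\le t\le t''}|Z_{s,\lambda}(t,\tau)| .
\end{gather*}
Then $1\le N(s,\lambda)<\infty$, and $|X_{s,\lambda}(t,\tau)|\le CN(s,\lambda)$ for $\tau\le t$. Recall that transition matrices $X,X'$ with coefficients $K,K'$ satisfy
\begin{equation}\label{duhamel}
X'(t,\tau)-X(t,\tau)=\int_\tau^tX(t,\zeta)\,(K'-K)(\zeta)\,X'(\zeta,\tau)\dd\zeta .
\end{equation}

Let $s>0$. When we differentiate $Z_{s,\lambda}$ in $t$, the terms containing $\dot w_\lambda$ cancel. Thus $Z_{s,\lambda}$ is the transition matrix with coefficient $-(Y_s^{-1}\partial_tY_s)(w_\lambda(t),t)$. By \eqref{Y2}, $Y_s^{-1}\partial_tY_s$ is Lipschitz in $w$ with constant $C\omega(s)/s$. Apply \eqref{duhamel} to $Z_{s,\lambda}$ and $Z_{s,\lambda'}$, and divide by $N(s,\lambda)N(s,\lambda')$. This gives
\begin{equation}\label{moveW}
\frac1{N(s,\lambda)}\le\frac1{N(s,\lambda')}+C\,\frac{\omega(s)}s\int_I|w_\lambda-w_{\lambda'}| .
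\end{equation}

Next let $0\le s'<s$. By \eqref{Y1} we have $|K_{s,\lambda}-K_{s',\lambda}|\le C\omega(s)|\dot w_\lambda|$, and both $Y_{s'}^{-1}Y_s$ and $Y_s^{-1}Y_{s'}$ have norm at most $1+C\omega(s)$. Applying \eqref{duhamel} to $X_{s,\lambda}$ and $X_{s',\lambda}$, we obtain
\[
N(s',\lambda)\le e^{C\omega(s)}N(s,\lambda)+C\omega(s)N(s,\lambda)N(s',\lambda)\int_I|\dot w_\lambda| ,
\]
that is,
\begin{equation}\label{moveY}
\frac1{N(s,\lambda)}\le\frac{e^{C\omega(s)}}{N(s',\lambda)}+C\omega(s)\int_I|\dot w_\lambda| .
\end{equation}

\emph{Step 4: summation over the scales.} Let $s>s'$ be consecutive points of $\{\rho\}\cup(\cS\,\cap\,]\rho,1])$. Using \eqref{moveW} and \eqref{moveY}, we can pass from $(s,s)$ to $(s',s')$ either through $(s,s')$ or through $(s',s)$. Hence
\begin{equation}\label{chain}
\frac1{N(s,s)}\le e^{C\omega(s)}\Big(\frac1{N(s',s')}+C\int_I\kappa_s\Big),
\end{equation}
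where $\kappa_s$ may be either of the two functions
\[
\frac{\omega(s)}s|w_s-w_{s'}|+\omega(s)|\dot w_{s'}|,\qquad\omega(s)|\dot w_s|+\frac{\omega(s')}{s'}|w_s-w_{s'}| .
\]
Choose the one with the smaller norm in $L^p(0,1)$. By \eqref{steklov} and Lemma \ref{Scales}(c),
\[
\|\kappa_s\|_p\le C\big(P(s)+Q(s,s')\big)\le C\big(P(s)+P(s')\big).
\]
Define
\[
\ell_\rho:=1+\omega(\rho)|\dot w_\rho|+\sum_{s\in\cS,\ s>\rho}\kappa_s .
\]
This function does not depend on $I$, and $\|\ell_\rho\|_p\le1+C\Sigma(\rho)\le C\Lambda(\rho)$.

Iterate \eqref{chain} from $(1,1)$ to $(\rho,\rho)$, and then use \eqref{moveY} to reach $(0,\rho)$. Since $\omega(\rho)+\sum_{s\in\cS}\omega(s)\le3$, we get
\[
\frac1{N(1,1)}\le\frac C{N(0,\rho)}+C\int_I\ell_\rho\le\frac C{N(0,\rho)}+C\eps_0 .
\]
As $w_1$ is constant, $X_{1,1}=\mathrm{Id}$ and $N(1,1)\le C$. For $\eps_0$ small we conclude that $N(0,\rho)\le C$, which is the bound required in Step 2.
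\end{proof}

\begin{proof}[Proof of Theorem \ref{Dependence}(i)]
Take $r=\rho$ in Theorem \ref{Key}. By \eqref{steklov}, the integrand in \eqref{small} has integral at most $C\Lambda(\rho)\le C$ over $[0,1]$. So $[0,1]$ can be split into intervals satisfying \eqref{small}, whose number is bounded independently of $\rho$. Iterating \eqref{key} and letting $\rho\to0$, we find
\begin{equation}\label{lipxi}
\|\xi_1-\xi_2\|_\infty\le C\big(|\xi_1(0)-\xi_2(0)|+\|u_1-u_2\|_1\big).
\end{equation}
The assertion follows, since $x_i=\Phi_{u_i}(\xi_i)$, $\xi_i(0)=\Phi_{-u_i(0)}(\bar x_i)$, and $\Phi$ is Lipschitz on bounded sets.
\end{proof}

\begin{remark}\label{RemAC}
For $\omega=\one$ and $\sigma(r)=r$ one has $\Lambda\equiv1$, and absolutely continuous inputs belong to $\cN^{\sigma,1}$. Hence, under H, CC and B alone, \eqref{lipxi} holds whenever $u_1\in AC([0,1];U)$, with a constant depending only on the system, $R$ and $u_1$.
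\end{remark}

\begin{lemma}\label{Approx}
For all $u\in\cL^1([0,1];U)$ and $\tau\in[0,1]$ there are $u_k\in AC([0,1];U)$ with $|u_k(0)-u(0)|+|u_k(\tau)-u(\tau)|+\|u_k-u\|_1\to0$.
\end{lemma}

\begin{proof}
Fix $\eps>0$, and take a step function that assumes each value of a finite $\eps$-net of $U$ on some interval. Approximating it by H(i), we find an absolutely continuous path whose image $U_\eps\subset U$ is $2\eps$-dense in $U$. There is a step function with values in $U_\eps$ at $L^1$ distance less than $3\eps$ from $u$. We may take it constant near $0$ and near $\tau$, with values there within $2\eps$ of $u(0)$ and $u(\tau)$. It remains to replace each of its jumps by a sufficiently fast absolutely continuous motion along $U_\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Existence}]
Part (ii) is Lemma \ref{Change} with $w=0$. Let $(u_k)$ be as in (i); such sequences exist by Lemma \ref{Approx}. Put $x_k:=x[\bar x,u_k,v]$. By Lemma \ref{Change} and Ascoli's theorem, along a subsequence the paths $\xi_k:=\Phi_{-u_k}(x_k)$ converge uniformly to some $\xi$. Set $x:=\Phi_u(\xi)$. Then
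\begin{equation}\label{pointwise}
|x_k(t)-x(t)|\le C\big(\|\xi_k-\xi\|_\infty+|u_k(t)-u(t)|\big)\quad\text{for all }t,
\end{equation}
which gives the stated convergence.

We must still check that $x$ is a limit solution. For $\tau=0$ the sequence $(u_k)$ itself will do. Let $\tau>0$, and let $M_k\ge1$ be a constant as in Remark \ref{RemAC} for the input $u_k$. Apply Lemma \ref{Approx} to the map equal to $u(\tau)$ at $\tau$ and to $u_k$ elsewhere. We obtain $u_k^\tau\in AC([0,1];U)$ with
\[
|u_k^\tau(0)-u_k(0)|+|u_k^\tau(\tau)-u(\tau)|+\|u_k^\tau-u_k\|_1\le\frac1{kM_k}.
\]
By \eqref{lipxi}, the corresponding paths satisfy $\|\xi_k^\tau-\xi_k\|_\infty\le C/k$, so they tend to the same $\xi$. The analogue of \eqref{pointwise} shows that $(u_k^\tau)$ meets the requirements of Definition \ref{Def}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Uniqueness}(i)]
Existence has just been proved. Suppose that $x_1\ne x_2$ are limit solutions for the same data, with $u_1=u_2=u\in\cN^{\sigma,p}$. We show that $(\theta_j)\in\ell^q$.

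We have $\delta(0)=0$ and $\delta_*:=\min\{1,\max\delta\}>0$. For $0<r\le\delta_*$, let $t(r)$ be the first time at which $\delta=r$. This is an increasing function of $r$. Let $\nu:=2C_0+1$. If $\nu r\le\delta_*$, then \eqref{key} is false on $[t(r),t(\nu r)]$. Therefore
\begin{equation}\label{cost}
\int_{t(r)}^{t(\nu r)}\Big(\ell_\rho+\frac{\omega(r)}r|u-w_\rho|\Big)>\eps_0\quad\text{for every }\rho\in\,]0,1].
\end{equation}

Fix $j$ and $r',r''$ with $\rho_{j+1}<r'<r''\le\min\{\rho_j,\delta_*\}$. By the definition of $\rho_{j+1}$, either $\Lambda(r')<2\Lambda(\rho_j)$ or $\sigma(r')>\sigma(\rho_j)/2$. Take $\rho:=r'$ in the first case and $\rho:=\rho_j$ in the second. In both cases
\[
\Lambda(\rho)\le2\Lambda(r)\quad\text{and}\quad\sigma(\rho)\le2\sigma(r)\qquad\text{for all }r\in[r',r''].
\]
The function $\mu:=\ell_\rho/\Lambda(\rho)+|u-w_\rho|/\sigma(\rho)$ satisfies $\|\mu\|_p\le C$. For $r\in[r',r'']$, the integrand in \eqref{cost} is at most $2\Lambda(r)\mu$.

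Let $k\ge0$ be the largest integer with $r''\nu^{-k}\ge r'$. We use the monotonicity of $\Lambda$, then \eqref{cost} with $r=r''\nu^{-i}$ for $1\le i\le k$, and finally H\"older's inequality:
\begin{equation}\label{crossing}
\begin{aligned}
\int_{r'}^{r''}\frac{\dd r}{r\Lambda(r)}&\le\sum_{i=0}^k\frac{\log\nu}{\Lambda(r''\nu^{-i})}\le\frac C{\Lambda(r'')}+C\int_{t(r')}^{t(r'')}\mu\\
&\le\frac C{\Lambda(r'')}+C\big(t(r'')-t(r')\big)^{1/q}.
\end{aligned}
\end{equation}

If $\rho_{j+1}=0<\rho_j$ for some $j$, letting $r'\to0$ shows that $\theta_j<\infty$. The earlier terms are finite and the later ones vanish, so the sequence is in $\ell^q$. Otherwise $\Lambda(\rho_j)\ge2^j$ for all $j$, and $\rho_j\le2^{-j}$ by Lemma \ref{Scales}(a). For large $j$, \eqref{crossing} then gives
\[
\theta_j\le C2^{-j}+C\big(t(\rho_j)-t(\rho_{j+1})\big)^{1/q}.
\]
The differences $t(\rho_j)-t(\rho_{j+1})$ have sum at most $1$, so again $(\theta_j)\in\ell^q$. This contradicts \eqref{O}.
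\end{proof}

We turn to the counterexamples. They have the form
\begin{equation}\label{planar}
\dot y=1,\qquad\dot z=G(y,z)\,\dot u,
\end{equation}
with initial time $a=-1$ and $y(-1)=-1$, so that $y(t)=t$. From here on, $C$ denotes constants independent of the indices and of the variables.

Assume that $\Lambda$ is unbounded. For $i\ge0$, let $r_i$ be the largest power of $2$ in $]0,1]$ with $\Lambda(r_i)\ge2^{8i}$. By Lemma \ref{Scales}(a),
\begin{equation}\label{ri}
2^{8i}\le\Lambda(r_i)<2^{8i+1},\qquad r_i\le2^{-8i},\qquad\frac{\sigma(r_{i+1})}{r_{i+1}}\ge2\,\frac{\sigma(r_i)}{r_i}.
\end{equation}
For $i\ge1$ put
\[
\cS_i:=\{r_i\}\cup\big(\cS\,\cap\,]r_i,r_{i-1}]\big),\qquad P_i:=\pi\sum_{s\in\cS_i}P(s).
\]
Lemma \ref{Scales}(d) gives
\begin{equation}\label{Pi}
P_i\ge\Sigma(r_i)-\Sigma(r_{i-1})\ge\Big(\frac19-\frac{10}{256}\Big)2^{8i}\ge2^{8i-4}.
\end{equation}
The sets $\Gamma_j:=\{i\ge1:\rho_{j+1}<r_i\le\rho_j\}$, some of which may be empty, partition the positive integers. We claim that
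\begin{equation}\label{groups}
r_{i+1}>\rho_{j+10}\quad\text{and}\quad\sigma(r_{i-1})\le2^{9-j}\qquad\text{for }i\in\Gamma_j .
\end{equation}
The first inequality is trivial if $\rho_{j+10}=0$. Otherwise it follows from $\Lambda(r_{i+1})<2^9\Lambda(r_i)\le2^9\Lambda(\rho_{j+1})\le\Lambda(\rho_{j+10})$. The second is trivial for $j\le9$. For $j>9$ we have $\Lambda(r_{i-1})>2^{-9}\Lambda(\rho_j)\ge\Lambda(\rho_{j-9})$, hence $\sigma(r_{i-1})\le\sigma(\rho_{j-9})\le2^{9-j}$.

The next lemma builds a sequence of time intervals, on the $i$-th of which small values of $z$ are multiplied by a prescribed factor $e^{L_i}$.

\begin{lemma}\label{Blocks}
Assume that $\Lambda$ is unbounded. Let $L_i>0$ for $i\ge1$, put $d_i:=L_i/P_i$ and $\Delta_j:=\sum_{i\in\Gamma_j}d_i$, and suppose that $(\Delta_j)\in\ell^q$. Then there are times $t_1>t_2>\dots$ tending to $0$, a continuous function $u:[-1,t_1]\to\R$, and a bounded, globally Lipschitz function $G:\R^2\to\R$ of class $\cC^{1,\omega}$, with the following properties.
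\begin{itemize}
\item[(a)] $u$ vanishes on $[-1,0]$ and at each $t_i$. The functions $u^k$, equal to $u$ on $[t_k,t_1]$ and to $0$ elsewhere, are Lipschitz. Moreover $[u]_{\sigma,p}\le C$ and $[u^k]_{\sigma,p}\le C$.
\item[(b)] $G(t,z)=1-\cos2\pi t$ for $t\in[-1,0]$.
\item[(c)] $G(t,z)=\psi_i(t)z$ for $t\in I_i:=[t_{i+1},t_i]$ and $|z|\le r_i$. Here $\psi_i$ is continuous, and $\Psi_i(t):=\int_{t_{i+1}}^t\psi_i\dot u$ satisfies
\[
\Psi_i(t_i)=L_i,\qquad\Psi_i\le L_i+C_1\ \text{ on }I_i,
\]
with $C_1\ge0$ independent of $i$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The intervals.} By \eqref{groups}, $\sum_id_i\sigma(r_{i-1})\le\sum_j2^{9-j}\Delta_j<\infty$. If $q<\infty$, we also have $\sum_j\sum_{i\in\Gamma_j}d_i\Delta_j^{q-1}=\sum_j\Delta_j^q<\infty$. So we can choose a summable positive sequence $(T_i)$ such that
\[
\frac{d_i\sigma(r_{i-1})}{T_i}\to0,\qquad\text{and, if $q<\infty$,}\quad T_i\ge d_i\Delta_j^{q-1}\ \text{ for }i\in\Gamma_j .
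\]
Since $\sum r_i<\infty$, we may round each $T_i$ up to an integer multiple of $r_{i-1}$. It is then a multiple of every $s\in\cS_i$. Set
\[
t_i:=\sum_{k\ge i}T_k,\qquad A_i:=d_i/T_i,\qquad c_i:=A_iT_i^{1/p}=d_iT_i^{-1/q}.
\]
For $i\in\Gamma_j$ we have $c_i\le(d_i/\Delta_j)^{1/p}$ if $q<\infty$, and $c_i=d_i$ if $q=\infty$. In either case,
\begin{equation}\label{budget}
A_i\sigma(r_{i-1})\to0,\qquad\big\|(c_i)_{i\in\Gamma_j}\big\|_{\ell^p}\le C\ \text{ for all }j .
\end{equation}
For $s\in\cS_i$ and $t\in I_i$ define
\begin{align*}
u_{i,s}(t)&:=-A_i\sigma(s)\sin\frac{2\pi(t-t_{i+1})}s,\\
\psi_{i,s}(t)&:=\omega(s)\Big(1-\cos\frac{2\pi(t-t_{i+1})}s\Big),
\end{align*}
and extend both by zero to $\R$. Then $u_{i,s}$ is Lipschitz, and $\psi_{i,s}$ is $\cC^1$ with Lipschitz derivative.

\emph{The input.} Let $u:=\sum_{i\ge1}\sum_{s\in\cS_i}u_{i,s}$, so that $u^k$ is the partial sum over $i<k$. By Lemma \ref{Scales}(b), $|u|\le3A_i\sigma(r_{i-1})$ on $I_i$. Hence $u$ is continuous. For $h>0$,
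\[
\|u_{i,s}(\cdot+h)-u_{i,s}\|_{L^p(\R)}\le2\pi c_i\,\sigma(s)\min\{1,h/s\},
\]
and $c_i\le C$ by \eqref{budget}. To bound $\|u(\cdot+h)-u\|_{L^p(\R)}$ we divide the terms into three families.
\begin{itemize}
\item Terms with $s\ne r_i$. Each $s\in\cS$ occurs at most once, so they contribute at most $C\sigma(h)$ by Lemma \ref{Scales}(b).
\item Terms with $s=r_i>h$. They contribute at most $Ch\sum_{r_i>h}\sigma(r_i)/r_i$, which is at most $C\sigma(h)$ by \eqref{ri}.
\item Terms with $s=r_i\le h$. Their supports do not overlap. So, by \eqref{budget}, the sum of those with $i\in\Gamma_j$ has $L^p$ norm at most $C\sigma(\min\{h,\rho_j\})$. Only indices $j\ge j_0$ occur, where $j_0$ is the first index with $\rho_{j_0+1}<h$. Since $\sum_{j>j_0}\sigma(\rho_j)\le2\sigma(h)$, these terms contribute at most $C\sigma(h)$.
\end{itemize}
The same bounds apply to the partial sums. This proves (a).

\emph{The vector field.} Let $\chi$ be smooth and compactly supported, with $\chi(z)=z$ for $|z|\le1$. Let $\psi_0(y):=1-\cos2\pi y$ on $[-1,0]$, extended by zero. Define
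\[
G_i(y,z):=\sum_{s\in\cS_i}\psi_{i,s}(y)\,s\,\chi(z/s),\qquad G(y,z):=\psi_0(y)+\sum_{i\ge1}G_i(y,z).
\]
The gradient of the summand of $G_i$ with index $s$ is bounded by $C\omega(s)$, and is Lipschitz with constant $C\omega(s)/s$. By Lemma \ref{Scales}(b),
\[
|G_i|\le Cr_{i-1},\qquad|\nabla G_i|\le C\omega(r_{i-1}),\qquad|\nabla G_i(x)-\nabla G_i(x')|\le C\omega(|x-x'|).
\]
Both $G_i$ and $\nabla G_i$ vanish outside the open strip over $I_i$, and these strips are disjoint. So the series converges uniformly, and its partial sums have uniformly bounded gradients. Thus $G$ is bounded and globally Lipschitz. If $\omega(0+)=0$, the gradients converge uniformly as well. Any two points lie in at most two strips, and $\psi_0'$ is bounded and Lipschitz, so $G$ is of class $\cC^{1,\omega}$. Property (b) is clear, and so is the first part of (c), with $\psi_i:=\sum_{s\in\cS_i}\psi_{i,s}$.

\emph{The amplification.} Let $s,s'\in\cS_i$ and $0\le\tau\le T_i$. Then $\int_{t_{i+1}}^{t_{i+1}+\tau}\psi_{i,s}\dot u_{i,s'}$ equals $A_i\omega(s)\sigma(s')$ times
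\[
-\sin\frac{2\pi\tau}{s'}+\frac{2\pi}{s'}\int_0^\tau\cos\frac{2\pi\zeta}s\,\cos\frac{2\pi\zeta}{s'}\dd\zeta .
\]
This expression is $\pi\tau/s$ if $s=s'$, and $0$ if $s\ne s'$, up to a remainder that has absolute value at most $3$ and vanishes at $\tau=T_i$. For $s\neq s'$ this uses $|1/s-1/s'|\ge1/(2s')$, which holds for distinct powers of $2$. Summing over $s$ and $s'$, we get
\[
\big|\Psi_i(t_{i+1}+\tau)-A_iP_i\tau\big|\le27A_i\sigma(r_{i-1}),\qquad\Psi_i(t_i)=A_iP_iT_i=L_i .
\]
Together with \eqref{budget}, this completes the proof of (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Uniqueness}(ii)]
Since \eqref{O} fails, $\Lambda$ is unbounded. Choose $L_i:=\log(r_i/r_{i+1})$. By \eqref{ri} and \eqref{Pi},
\[
d_i\le C\int_{r_{i+1}}^{r_i}\frac{\dd r}{r\Lambda(r)}.
\]
Then \eqref{groups} gives $\Delta_j\le C(\theta_j+\dots+\theta_{j+9})$, so $(\Delta_j)\in\ell^q$ and Lemma \ref{Blocks} applies. Consider \eqref{planar} on $[-1,t_1]$, with $\bar x=(-1,0)$ and $U=[-1-\|u\|_\infty,1+\|u\|_\infty]$.

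Define $z_*:=0$ on $[-1,0]$ and $z_*:=r_{i+1}e^{\Psi_i}$ on $I_i$. Then $z_*(t_i)=r_i$ and $0<z_*\le e^{C_1}r_i$ on $I_i$, so $z_*$ is well defined and continuous. Fix $\lambda\in[0,e^{-C_1}]$. By Lemma \ref{Blocks}(c), $\lambda z_*$ solves $\dot z=G(t,z)\dot u$ on every interval $[t_k,t_1]$. Let
\[
u_k(t):=-\frac{\lambda r_k}\pi\sin2\pi t\ \text{ on }[-1,0],\qquad u_k:=u^k\ \text{ on }[0,t_1].
\]
These inputs are Lipschitz with values in $U$, vanish at $-1$, and tend to $u$ uniformly. Let $(t,z_k(t))$ be the corresponding Carath\'eodory solutions. By Lemma \ref{Blocks}(b), $|z_k|\le4r_k$ on $[-1,0]$ and
\[
z_k(0)=-2\lambda r_k\int_{-1}^0(1-\cos2\pi t)\cos2\pi t\dd t=\lambda r_k .
\]
On $[0,t_k]$ the input vanishes, so $z_k\equiv\lambda r_k=\lambda z_*(t_k)$ there. On $[t_k,t_1]$ we have $u_k=u$, and hence $z_k=\lambda z_*$. Therefore $z_k\to\lambda z_*$ uniformly. The maps $t\mapsto(t,\lambda z_*(t))$, for $0\le\lambda\le e^{-C_1}$, are thus pairwise distinct limit solutions for the same data.
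\end{proof}

\begin{proof}[Proof of Theorem \ref{Dependence}(ii)]
Choose $L_i:=1$. By \eqref{Pi} we have $\sum d_i<\infty$, so Lemma \ref{Blocks} applies. Drive \eqref{planar} with the input $u^k$, starting from $(-1,0)$ and from $(-1,\eps)$. In both cases $z$ is constant up to time $t_k$. By Lemma \ref{Blocks}(c), if $\eps>0$ is small enough, the two values of $z(t_1)$ are $0$ and $e^{k-1}\eps$. Since $[u^k]_{\sigma,p}\le C$ for all $k$, no constant $M$ can exist when $R$ is large.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cases}]
(a) Here $\Lambda(r)=\omega(r)/r$ and $\rho_1=0$. The only nonzero term is $\theta_0=\int_0^1\mathrm{d}r/\omega(r)$.

(b) Here $q=1$, and $\sum_j\theta_j=\int_0^1\mathrm{d}r/(r\Lambda(r))$.

(c), (d) If $\beta+\gamma>1$, then $\Lambda$ is bounded and \eqref{O} holds. If $\beta+\gamma<1$, then $\Lambda(r)\ge r^{\beta+\gamma-1}$, so $(\theta_j)\in\ell^1$ and \eqref{O} fails for every $p$. In the remaining cases $\Lambda(r)=1+c\log(1/r)$, with $c=1$ in (c) and $c=\beta\gamma$ in (d). Starting from $\rho_j$, the function $\Lambda$ doubles at $r=\rho_je^{-\Lambda(\rho_j)/c}$, and for large $j$ the modulus $\sigma$ has already halved at that point. Hence $\Lambda(\rho_{j+1})=2\Lambda(\rho_j)$ and $\theta_j=c^{-1}\log2$ for large $j$. All the $\theta_j$ are finite, so \eqref{O} holds exactly when $q<\infty$.
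\end{proof}

\begin{proof}[Proof of Corollary \ref{Generic}]
Take again $[a,b]=[0,1]$. Let $w\in AC([0,1];U)$ and let $k$ be a positive integer. Consider two limit solutions with the same data $(\bar x,u,v)$, where $|\bar x|\le k$. Compare each of them with $x[\Phi_{w(0)-u(0)}(\bar x),w,v]$ by means of Remark \ref{RemAC}. All three have the same $\xi(0)$, so
\[
\|\xi_1-\xi_2\|_\infty\le M(w,k)\,\|u-w\|_1,
\]
with $M(w,k)\ge1$ independent of $\bar x,u,v$. The set
\[
\mathcal O_k:=\bigcup_{w\in AC([0,1];U)}\Big\{u:\ \|u-w\|_1<\frac1{kM(w,k)}\Big\}
\]
is open and dense in the complete metric space $L^1([0,1];U)$. By Baire's theorem $\bigcap_k\mathcal O_k$ is a dense $G_\delta$. If $u$ belongs to it, then $\|\xi_1-\xi_2\|_\infty\le1/k$ for all large $k$, and so $x_1=x_2$.
\end{proof}

\section{Concluding remarks}

For commuting fields satisfying the a priori bound B, existence, uniqueness and Lipschitz dependence of limit solutions require different amounts of regularity. Existence needs only locally Lipschitz fields. Uniqueness is governed by \eqref{O}, and Lipschitz dependence by the boundedness of $\Lambda$. On the line $\beta+\gamma=1$ with $p>1$, for instance, solutions are unique but the Lipschitz estimate can fail.

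The gain over the noncommutative threshold comes from Lemma \ref{Change}. Once the flows of the $g_\alpha$ are factored out, the state moves along a Lipschitz path however rough the input is. This is why the matrices $Y_0$ have modulus $\omega$ in time.

Our criteria are sharp for classes of fields and inputs, and an individual system may have unique solutions although \eqref{O} fails. The counterexamples are planar, and we have not determined whether the threshold is lower for a scalar state. Fields that are not locally Lipschitz, such as those of \cite{RST} and \cite{CT}, are not covered.

\end{document}
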